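# THE DENNIS-MORÉ CONDITION FOR CLASSICAL SECANT UPDATES AND RANDOM RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical proofs that the Broyden, DFP and BFGS methods satisfy the Dennis-Moré condition need a modulus of continuity of the Jacobian. We show that for typical right-hand sides of $f(x)=y$ not even continuity is needed. Let $f$ be Lipschitz continuous, and a gradient in the case of DFP and BFGS. Suppose that near the starting point its generalized Jacobians lie within relative distance $\varepsilon$ of the initial matrix, where $\varepsilon$ is below a threshold depending on the dimension. Then the unmodified methods have square summable error quotients for all nearby $y$ outside a fraction $O(\varepsilon^2)$. If the matrices are kept in a fixed ball by projection, this holds for almost every nearby $y$. For everywhere semismooth equations and variational inequalities we deduce a local convergence theorem with no regularity assumption, valid for almost all right-hand sides and initial data. The resulting error bound $(C/\sqrt k)^k$ is optimal on the Lipschitz class, up to the value of $C$, among all methods that evaluate $f$ and its generalized Jacobian. Newton's method does not attain it.

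**Key Words.** quasi-Newton method, Dennis-Moré condition, Lipschitz function, semismooth function, q-superlinear convergence, martingale, oracle complexity.

**AMS Subject Classification (2020)** 65H10, 90C53, 49J52, 90C33, 42B25.

Given $f:\mathbb R^n\to\mathbb R^n$ and $y\in\mathbb R^n$, a quasi-Newton method looks for a solution $\bar x$ of $f(x)=y$ by the iteration

$$f(x_k)+B_ks_k=y,\qquad B_{k+1}=U(B_k,s_k,w_k),\qquad k=0,1,\dots. \tag{1}$$

Here and below $s_k=x_{k+1}-x_k$, $w_k=f(x_{k+1})-f(x_k)$ and $e_k=x_k-\bar x$. We consider four classical updates. The first two are Broyden's update and the BFGS update,

$$U(B,s,w)=B+\frac{(w-Bs)s^T}{s^Ts},\qquad U(B,s,w)=B-\frac{Bss^TB}{s^TBs}+\frac{ww^T}{w^Ts}.$$

The other two are their duals $U(B^{-1},w,s)^{-1}$, namely Broyden's second update and the DFP update. *Whenever BFGS or DFP is used, $f$ is assumed to be a gradient and $B_0$ symmetric and positive definite.* The basic convergence result dates from 1973.

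**Theorem 1** (Broyden, Dennis and Moré [3]). *Let $f$ be continuously differentiable near a solution $\bar x$, with $\nabla f(\bar x)$ nonsingular, and positive definite in the case of BFGS and DFP. Suppose that for some $L,p>0$*

$$\|\nabla f(x)-\nabla f(\bar x)\|\le L\|x-\bar x\|^p\quad\text{for all } x\text{ near }\bar x. \tag{2}$$

*If $(x_0,B_0)$ is close enough to $(\bar x,\nabla f(\bar x))$, then $x_k\to\bar x$ q-superlinearly.*

The characterization of q-superlinear convergence by Dennis and Moré [5] makes no use of (2). Dontchev [6] showed that it does not need differentiability either. With $\partial f$ denoting Clarke's generalized Jacobian, his result reads as follows for exact steps.

**Theorem 2** (Dontchev [6, Corollary 4 and Theorem 5]). *Let $f$ be Lipschitz continuous near a solution $\bar x$, and let $\|x-\bar x\|\le\kappa\|f(x)-y\|$ there for some $\kappa$. Let $x_k\to\bar x$ satisfy $f(x_k)+B_ks_k=y$. There are $A_k\in\partial f(\bar x)$ with $\|w_k-A_ks_k\|=o(\|s_k\|)$, and for any such matrices the convergence is q-superlinear if and only if*

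$$\lim_{k\to\infty}\frac{\|(B_k-A_k)s_k\|}{\|s_k\|}=0. \tag{3}$$

The paper [6] ends by asking for specific methods that satisfy its conditions. Earlier work in this direction relies on additional properties of $f$ at the solution, or on special structure. Griewank studied Broyden-like methods for Lipschitzian problems [11], and proved r-superlinear convergence of BFGS under strict differentiability [12]. Ip and Kyparisis [13] and Qi [16] gave conditions at the solution under which Broyden's method is superlinear for nonsmooth equations. Potra, Qi and Sun [15] treated scalar and composite semismooth equations. Recently An [1] proved q-superlinear convergence of a BFGS variant with (2) relaxed to the square Dini condition $\int_0\omega(t)^2\,dt/t<\infty$ on the modulus of continuity $\omega$ of the Hessian. Explicit bounds of the form $(C/\sqrt k)^k$ are known under Lipschitz-type conditions on the Jacobian; see Rodomanov and Nesterov [18] and Lin, Ye and Zhang [14].

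In this paper we show that the classical methods answer the question of [6] for typical right-hand sides. The property we establish is

$$x_k\to\bar x\qquad\text{and}\qquad\sum_{k=0}^\infty\frac{\|e_{k+1}\|^2}{\|e_k\|^2}<\infty. \tag{4}$$

If the solution is reached, we keep $x_k$ and $B_k$ constant from then on and set all such quotients to zero. Property (4) gives q-superlinear convergence. The inequality of the arithmetic and geometric means, applied to the tails of the series, also gives $\sqrt k\,\|e_k\|^{1/k}\to0$.

Our main result, Theorem 5, proves (4) for Lipschitz functions whose generalized Jacobians are close to $B_0$. It holds for most $y$ with the unmodified methods, and for almost every $y$ with a safeguard. Such functions may be nowhere semismooth and nowhere strictly differentiable. For everywhere semismooth $f$ and almost every $y$, the closeness holds automatically for initial data near any solution and its Jacobian (Corollary 8). Theorem 10 shows that the rate is optimal, and Proposition 11 that Newton's method can be much slower.

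The proof of Theorem 1 compares $B_k$ with the fixed matrix $\nabla f(\bar x)$. We compare it with the mean of $\nabla f$ over a cube of size $\|e_k\|$ containing $\bar x$. As functions of $\bar x$, these means form a martingale, and $B_k$ varies too slowly to be significantly correlated with its increments.

Vectors carry the Euclidean norm and matrices the Frobenius norm. We write $I\!\!B_r(x)$ for the closed ball and $|S|$ for the Lebesgue measure of $S$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n$ and may change from line to line.

We need two preparatory facts. The first is a version of Dorronsoro's theorem [7] on affine approximation, which has a short proof in the form required here. A *grid* is the family of cubes $a+\ell(j+[0,1)^n)$, where $a$ is fixed, $j\in\mathbb Z^n$ and $\ell=1,\frac12,\frac14,\dots$.

**Proposition 3.** *Let $G:\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous with compact support, and let $\lambda=\sqrt n+3$. For a cube $Q=x+[0,\ell)^n$, let $M_Q$ be the mean of $\nabla G$ over $Q$ and put*

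$$\beta(Q)^2=\ell^{-n-2}\int_{\|h\|\le\lambda\ell}\|G(x+h)-G(x)-M_Qh\|^2\,dh.$$

*Then there is a grid whose cubes satisfy $\sum_Q|Q|\beta(Q)^2\le C\int\|\nabla G\|^2$.*

**Proof.** Average over $a\in[0,1)^n$. The cubes of side $\ell$ contribute $\int\beta(x+[0,\ell)^n)^2dx$ to the average of the sum. By Plancherel's theorem this equals

$$\ell^{-2}\int\|\hat G(\xi)\|^2\int_{\|v\|\le\lambda}\big|e^{i\ell\xi\cdot v}-1-i\ell(\xi\cdot v)\chi(\ell\xi)\big|^2\,dv\,d\xi,\qquad \chi(\xi)=\int_{[0,1]^n}e^{i\xi\cdot t}dt.$$

Since $|\chi(\xi)-1|\le C\|\xi\|$ and $|\chi(\xi)|\le C/\|\xi\|$, the inner integral is at most $C\min\{\|\ell\xi\|^4,1\}$. The sum of $\ell^{-2}\min\{\|\ell\xi\|^4,1\}$ over dyadic $\ell$ is at most $C\|\xi\|^2$. So the bound holds on average, and hence for some $a$. □

The second fact concerns a single update. We may normalize to $B_0=I$, because the iteration is invariant under the following transformations. For Broyden's update, multiply the equation by $B_0^{-1}$. For his second update, substitute $x=B_0^{-1}x'$. For BFGS and DFP, substitute $x=B_0^{-1/2}x'$ and multiply the equation by $B_0^{-1/2}$.

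Let $\mathbb M$ be the space of all $n\times n$ matrices for the two Broyden updates, and of symmetric ones for BFGS and DFP. Let $\Pi_\delta$ be the projection onto $\{B\in\mathbb M:\|B-I\|\le\delta\}$. The *safeguarded method* is (1) with

$$B_{k+1}=\Pi_\delta U(B_k,s_k,w_k) \tag{5}$$

in the normalized variables. The potentials below are the classical ones, from [3] and from Byrd and Nocedal [4].

**Proposition 4.** *For each of the four updates there is a smooth function $\Phi$ near $(I,I)\in\mathbb M\times\mathbb M$ such that the following holds for all sufficiently small $\delta$. Let $B,M\in\mathbb M$, $s\ne0$ and $w$ satisfy $\|B-I\|\le\delta$, $\|M-I\|\le\delta/2$ and $\|w-s\|\le\delta\|s\|$. Put*

$$B_+=\Pi_\delta U(B,s,w),\qquad\theta=\frac{\|w-Bs\|}{\|s\|},\qquad\nu=\frac{\|w-Ms\|}{\|s\|}.$$

*Then, with constants independent of $\delta$,*

$$c\|B-M\|^2\le\Phi(B,M)\le C\|B-M\|^2,\qquad\|B_+-B\|\le C\theta, \tag{6}$$

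$$\Phi(B_+,M)\le\Phi(B,M)-c\theta^2+C\nu^2. \tag{7}$$

**Proof.** For Broyden's update and BFGS take, respectively,

$$\Phi(B,M)=\tfrac12\|B-M\|^2,\qquad\Phi(B,M)=\operatorname{tr}(M^{-1}B)-\log\det(M^{-1}B)-n.$$

For their duals take $\Phi(B^{-1},M^{-1})$. In each case $\Phi$ and $\nabla_B\Phi$ vanish when $B=M$, and $\nabla_B^2\Phi(I,I)$ is the identity. This gives the first part of (6). The updates are homogeneous of degree zero in $(s,w)$, so let $\|s\|=1$. The second part of (6) holds because $U$ is smooth, $U(B,s,Bs)=B$, and $\Pi_\delta$ is nonexpansive.

We first prove (7) with $B'=U(B,s,w)$ in place of $B_+$. For the first two updates,

$$\Phi(B',M)-\Phi(B,M)=\psi(w)-\psi(Bs).$$

For Broyden's update $\psi(p)=\frac12\|p-Ms\|^2$. For BFGS the identity $\det B'=\det B\cdot w^Ts/s^TBs$ gives

$$\psi(p)=t-1-\log t+\frac{q^TM^{-1}q}{p^Ts},\qquad t=\frac{p^Ts}{s^TMs},\quad q=p-tMs.$$

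In both cases $\psi(p)$ is comparable to $\|p-Ms\|^2$ for $p$ near $s$. Since $\|Bs-Ms\|^2\ge\theta^2/2-\nu^2$, the inequality follows. For the dual updates, apply it to $(B^{-1},M^{-1},w,s)$. This changes $\delta$, $\theta$ and $\nu$ only by bounded factors.

Finally, suppose $B_+\neq B'$. Every $X$ on the radial segment from $B_+$ to $B'$ satisfies $2\|M-I\|\le\|X-I\|\le C\delta$. Also $\|\nabla_B\Phi(X,M)-(X-M)\|\le C\delta\|X-M\|$. Hence

$$\langle\nabla_B\Phi(X,M),X-I\rangle\ge(\tfrac12-C\delta)\|X-I\|^2>0,$$

and so $\Phi(B_+,M)\le\Phi(B',M)$. □

We can now state the main result.

**Theorem 5.** *There are $\delta,C>0$, depending only on $n$, with the following property for each of the four updates. Let $0<\varepsilon\le\delta/2$, and let $f$ be Lipschitz continuous on the open ball $O$ with center $x_0$ and radius $2r$, with*

$$\|A-I\|\le\varepsilon\quad\text{for all } A\in\partial f(x),\ x\in O. \tag{8}$$

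*For every $y\in I\!\!B_r(f(x_0))$, the safeguarded method started at $(x_0,I)$ converges to the unique solution $\bar x\in O$ of $f(x)=y$. Moreover, if $y$ is uniformly distributed in $I\!\!B_r(f(x_0))$, the following hold.*

*(i) The error quotients satisfy*

$$\mathbb E\sum_{k=0}^\infty\frac{\|e_{k+1}\|^2}{\|e_k\|^2}\le C\varepsilon^2. \tag{9}$$

*In particular, (3) and (4) hold for almost every $y$. For each $p\in(0,1)$, with probability at least $1-p$,*

$$\|e_k\|\le\Big(\frac{C\varepsilon^2}{pk}\Big)^{k/2}\|e_0\|\quad\text{for all }k\ge1. \tag{10}$$

*(ii) With probability at least $1-C\varepsilon^2$, the projection in (5) is never active, so the iterates are those of the unmodified method (1).*

**Proof.** By translation and scaling, assume $x_0=0$, $f(0)=0$ and $r=1$. Write $f(x)=x+g(x)$, so that $g$ has Lipschitz constant $\varepsilon$ on $O$. We decrease $\delta$ finitely many times below. By the contraction principle, each $y\in I\!\!B_1(0)$ has a unique preimage in $O$, and it lies in $I\!\!B_{1.1}(0)$.

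We use the solution as the parameter. For $z$ in the open ball $Z$ with center $0$ and radius $3/2$, run the method with $y=f(z)$, and regard $x_k$, $B_k$ and $e_k=x_k-z$ as functions of $z$. From (1),

$$e_{k+1}=(I-B_k^{-1})e_k-B_k^{-1}\big(g(z+e_k)-g(z)\big). \tag{11}$$

Therefore

$$\|e_{k+1}\|\le C\delta\|e_k\|\le\tfrac14\|e_k\|. \tag{12}$$

The iterates stay in $O$ and converge to $z$. Let $Z_k=\{z\in Z:e_k(z)\ne0\}$. Put $\theta_k=\|w_k-B_ks_k\|/\|s_k\|$ on $Z_k$ and $\theta_k=0$ elsewhere. Since $w_k-B_ks_k=f(x_{k+1})-f(z)$,

$$c\theta_k\le\frac{\|e_{k+1}\|}{\|e_k\|}\le C\theta_k,\qquad\theta_0\le\varepsilon. \tag{13}$$

*Step 1: dependence on the solution.* Let $\operatorname{lip}$ denote the local Lipschitz modulus with respect to $z$, and let $\tau=1/(2\sqrt n)$. We claim that for all $k\ge0$

$$e_{k+1}\text{ is }\tau\text{-Lipschitz on }Z,\qquad\operatorname{lip}B_{k+1}\le\frac C{\|e_k\|}\ \text{ on }Z_k. \tag{14}$$

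Assume inductively that $e_k$ is $1$-Lipschitz and that $\|e_k\|\operatorname{lip}B_k\le\sqrt\delta$ on the open set $Z_k$. This is true for $k=0$. By (11), on $Z_k$ we have

$$\operatorname{lip}e_{k+1}\le C\delta+C\|e_k\|\operatorname{lip}B_k\le C\sqrt\delta\le\tau.$$

By (12), $e_{k+1}$ is continuous on $Z$ and vanishes off $Z_k$. As $Z$ is convex, $e_{k+1}$ is $\tau$-Lipschitz on $Z$. In particular $s_k$ and $w_k$ are $C$-Lipschitz.

By homogeneity, the derivative of $U$ with respect to $B$ is bounded by $C$, and its derivative with respect to $(s,w)$ by $C/\|s\|$. Thus on $Z_k$

$$\operatorname{lip}B_{k+1}\le C\operatorname{lip}B_k+C/\|s_k\|\le C/\|e_k\|.$$

Now (12) gives $\|e_{k+1}\|\operatorname{lip}B_{k+1}\le C\delta\le\sqrt\delta$. The constants do not depend on $k$ or $\delta$, so the induction closes and (14) holds.

*Step 2: a martingale adapted to the iteration.* Multiply $g$ by a fixed smooth cutoff that equals $1$ on $Z$ and has compact support in $O$. The product $G$ satisfies $\int\|\nabla G\|^2\le C\varepsilon^2$. Fix a grid as in Proposition 3.

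Let $\ell_0$ be the largest power of $2$ not exceeding $1/(10\sqrt n)$. Let $\Omega\subset I\!\!B_{1.2}(0)$ be the union of the grid cubes of side $\ell_0$ that meet $I\!\!B_{1.1}(0)$. The solution corresponding to a uniform $y$ has a density bounded by $C$ and lies in $\Omega$. So it is enough to prove (9) and (ii) for $z$ uniform in $\Omega$, and from now on expectations refer to this distribution.

Let $k\ge1$ and $\Omega_k=\Omega\cap Z_k$. Let $\mathcal W_k$ consist of the maximal grid cubes $Q\subset\Omega$ whose side satisfies $\ell(Q)\le\inf_Q\|e_k\|$. By continuity of $e_k$, these cubes partition $\Omega_k$. This is a decomposition of Whitney type, cf. [19].

Since $\|e_k\|\le C\delta<\ell_0$, the parent of $Q\in\mathcal W_k$ lies in $\Omega$. By maximality it contains a point where $\|e_k\|<2\ell(Q)$. Then (14) gives

$$\ell(Q)\le\|e_k(z)\|\le3\ell(Q)\quad\text{for all } z\in Q\in\mathcal W_k. \tag{15}$$

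By (12) and (15), every cube of $\mathcal W_{k+1}$ is properly contained in a cube of $\mathcal W_k$. In particular no cube belongs to two of these families.

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $\mathcal W_k$ and the Borel subsets of $\Omega\setminus\Omega_k$. Then $\mathcal F_k\subset\mathcal F_{k+1}$. Define

$$M_k=\mathbb E[\nabla f\mid\mathcal F_k],\qquad\Delta_k=M_{k+1}-M_k.$$

We have $M_k\in\mathbb M$ and $\|M_k-I\|\le\varepsilon$, and $\Delta_k=0$ off $\Omega_k$. By orthogonality of martingale differences,

$$\mathbb E\sum_{k\ge1}\|\Delta_k\|^2\le\varepsilon^2. \tag{16}$$

*Step 3: the secant errors.* Put $\nu_k=\|w_k-M_ks_k\|/\|s_k\|$ on $\Omega_k$ and $\nu_k=0$ elsewhere. Let $Q=z_Q+[0,\ell)^n\in\mathcal W_k$. On $Q$ the matrix $M_k$ is constant, equal to the mean of $\nabla f$. With this value define

$$\varphi(x)=f(x)-f(z_Q)-M_k(x-z_Q).$$

On $Q$ we have $w_k-M_ks_k=\varphi(x_{k+1})-\varphi(x_k)$ and $\|s_k\|\ge3\ell/4$.

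The maps $z\mapsto x_k(z)$ and $z\mapsto x_{k+1}(z)$ send $Q$ into $I\!\!B_{\lambda\ell}(z_Q)$, which lies in $Z$ because $\ell\le C\delta$. By (14) both maps have $2$-Lipschitz inverses. Changing variables gives

$$\int_Q\nu_k^2\,dz\le C\ell^{-2}\int_{I\!\!B_{\lambda\ell}(z_Q)}\|\varphi\|^2\,dx=C|Q|\beta(Q)^2.$$

Each cube occurs for at most one $k$, so Proposition 3 yields

$$\mathbb E\sum_{k\ge1}\nu_k^2\le C\varepsilon^2. \tag{17}$$

*Step 4: the potential.* Define $\bar B_k=B_k(z_Q)$ on each $Q\in\mathcal W_k$, and $\bar B_k=I$ off $\Omega_k$. This matrix is $\mathcal F_k$-measurable.

For $z\in Q\in\mathcal W_k$, the diameter of $Q$ is at most $\sqrt n\|e_k(z)\|\le\|e_{k-1}(z)\|/2$. Since $e_{k-1}$ is $1$-Lipschitz, $\|e_{k-1}\|\ge\|e_{k-1}(z)\|/2$ throughout $Q$. So (14) and (13) give $\|B_k-\bar B_k\|\le C\theta_{k-1}$ on $\Omega_k$. Together with (6),

$$\|B_{k+1}-\bar B_k\|\le C(\theta_k+\theta_{k-1})\quad\text{on }\Omega_k. \tag{18}$$

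Set

$$V_k=\Phi(B_k,M_k),\qquad\xi_k=\langle\nabla_M\Phi(\bar B_k,M_k),\Delta_k\rangle.$$

The $\xi_k$ are martingale differences, and $\sum_k\mathbb E\xi_k^2\le C\varepsilon^2$ by (16). Taylor's formula in $M$, followed by (7) and (18), gives

$$\begin{aligned}
V_{k+1}&\le\Phi(B_{k+1},M_k)+\langle\nabla_M\Phi(B_{k+1},M_k),\Delta_k\rangle+C\|\Delta_k\|^2\\
&\le V_k-c\theta_k^2+C\nu_k^2+\xi_k+C(\theta_k+\theta_{k-1})\|\Delta_k\|+C\|\Delta_k\|^2.
\end{aligned}$$

Off $\Omega_k$ this holds trivially. Bound the mixed term by $\frac c4(\theta_k^2+\theta_{k-1}^2)+C\|\Delta_k\|^2$ and sum. Since $V_1+\theta_0^2\le C\varepsilon^2$, we obtain for all $k\ge0$

$$V_{k+1}+\frac c2\sum_{j=0}^k\theta_j^2\le T+\sum_{j=1}^k\xi_j,\qquad T=C\varepsilon^2+C\sum_{j\ge1}\big(\nu_j^2+\|\Delta_j\|^2\big). \tag{19}$$

By (16) and (17), $\mathbb ET\le C\varepsilon^2$. Taking expectations in (19) and using (13) proves (9). Condition (3) follows from $\theta_k\to0$. Markov's inequality and the inequality of the arithmetic and geometric means give (10).

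Now fix $\delta$. If the projection is active at step $k$, then $\|B_{k+1}-I\|=\delta$, and (6) gives $V_{k+1}\ge c\delta^2$. By (19) and the inequalities of Markov and Doob,

$$\mathbb P\Big(\sup_kV_{k+1}\ge c\delta^2\Big)\le C\delta^{-2}\,\mathbb ET+C\delta^{-4}\sum_k\mathbb E\xi_k^2.$$

As $\delta$ depends only on $n$, this proves (ii). □

The exceptional set in (i) can be nonempty. Let $n=1$, so that all four methods are the secant method, and let $y=0$ and $x_0=B_0=1$. For small $\gamma>0$, prescribe successively $f(x_k)=a_kx_k$ with $a_k=1+(-1)^k\gamma$. By induction, $B_k=a_{k-1}+O(\gamma^2)$ and $|x_{k+1}/x_k|=2\gamma+O(\gamma^2)$ for $k\ge1$. Linear interpolation of these data, continued with slope one, gives a function satisfying (8) with $\varepsilon=O(\gamma)$. On it the convergence is only linear.

If $f$ is strictly differentiable at $x_0$ and $B_0=\nabla f(x_0)$, then after normalization (8) holds with $\varepsilon\to0$ as $r\to0$. This gives a version of Theorem 1 without condition (2) and without a safeguard.

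**Corollary 6.** *Let $f$ be strictly differentiable at $x_0$ and let $B_0=\nabla f(x_0)$ be nonsingular. For each of the four updates, the set of $y$ for which the unmodified method (1) is well defined and satisfies (4) has Lebesgue density one at $f(x_0)$.*

We turn to semismooth functions. A function is *semismooth* at $x$ if it is Lipschitz continuous near $x$, directionally differentiable at $x$, and

$$\sup_{A\in\partial f(x')}\|f(x')-f(x)-A(x'-x)\|=o(\|x'-x\|)\quad\text{as }x'\to x. \tag{20}$$

Continuously differentiable functions are semismooth. The next fact is known, see [10]; we include the short argument.

**Proposition 7.** *A function $f:\mathbb R^n\to\mathbb R^n$ that is semismooth everywhere is strictly differentiable almost everywhere.*

**Proof.** Fix $\tau>0$. Let $S_m$ be the set of $x$ for which the left side of (20) is at most $\tau\|x'-x\|$ whenever $\|x'-x\|<1/m$. These sets are closed and cover $\mathbb R^n$. So almost every $z$ is both a point of differentiability of $f$ and a density point of some $S_m$.

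Let $t=\|x'-z\|>0$, $A\in\partial f(x')$ and $\|v\|=1$. By density there is $x\in S_m$ with $x=x'-tv+o(t)$, uniformly in $v$. Differentiability at $z$ gives $f(x')-f(x)=t\nabla f(z)v+o(t)$. Hence $\|(A-\nabla f(z))v\|\le\tau+o(1)$ as $t\to0$. Taking $\tau=1,\frac12,\frac13,\dots$ shows that $\partial f(z)$ is a singleton for almost every $z$, which is equivalent to strict differentiability. □

In the following corollary, the safeguard is applied after the normalization determined by $B_0$.

**Corollary 8.** *Let $f:\mathbb R^n\to\mathbb R^n$ be semismooth everywhere. For almost every $y$, every solution $\bar x$ of $f(x)=y$ has the following property. The Jacobian $\nabla f(\bar x)$ exists and is nonsingular, and for almost every $(x_0,B_0)$ in a neighborhood of $(\bar x,\nabla f(\bar x))$ in $\mathbb R^n\times\mathbb M$, the safeguarded method with either Broyden update satisfies (3) and (4). If $f$ is a gradient, the same holds for BFGS and DFP at the solutions with positive definite Jacobian.*

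**Proof.** For rational $r>0$, consider the triples $(x_0,B_0,y)$ that after normalization satisfy the hypotheses of Theorem 5 with $\varepsilon=\delta/2$, but for which (4) fails. They form a Borel set. By Theorem 5, its section at each $(x_0,B_0)$ is null. By Fubini's theorem, for almost every $y$ its section at $y$ is null, for all rational $r$ simultaneously.

By Proposition 7 and the area formula [8], the points where $f$ is not strictly differentiable or has a singular Jacobian are mapped onto a null set. Exclude these values of $y$ as well.

Now let $\bar x$ be a solution. By strict differentiability, there is a rational $r$ for which the hypotheses of Theorem 5 hold for all $(x_0,B_0)$ near $(\bar x,\nabla f(\bar x))$, and the solution given by that theorem is $\bar x$. Thus (4) holds for almost all such data, and (3) follows from Theorem 2. □

Consider next the variational inequality $y\in f(x)+N_X(x)$, where $X$ is a nonempty closed convex set with normal cone $N_X$ and projector $P_X$. Its solutions $\bar x$ correspond, through $\bar v=\bar x+y-f(\bar x)$ and $\bar x=P_X(\bar v)$, to those of Robinson's normal equation [17]

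$$F(v):=f(P_X(v))+v-P_X(v)=y.$$

Piecewise affine maps are semismooth, and so are compositions of semismooth maps [9, Section 7.4]. Since $P_X$ is nonexpansive, Corollary 8 yields the following.

**Corollary 9.** *Let $f$ and $P_X$ be semismooth everywhere; the latter holds if $X$ is polyhedral. For almost every $y$ and every solution $\bar x$, the safeguarded Broyden method for $F(v)=y$ generates a sequence $v_k\to\bar v$ with square summable error quotients, from almost all initial data near $(\bar v,\nabla F(\bar v))$. In particular $\sqrt k\,\|P_X(v_k)-\bar x\|^{1/k}\to0$.*

We now show that (10) is optimal. By a *method* we mean a rule that chooses each $x_i$, $i\geq 0$, as a Borel function of $y$, of an independent random seed, and of the values $f(x_l)$ and sets $\partial f(x_l)$ for $l<i$.

**Theorem 10.** *For every $\varepsilon\in(0,1/10]$ there is $c_\varepsilon>0$ with the following property. For every $n$, every method and every $k\ge1$, there is a Lipschitz continuous gradient $f:\mathbb R^n\to\mathbb R^n$, satisfying (8) and $\|f(x)-x\|\le2\varepsilon$ on all of $\mathbb R^n$, such that for $y$ uniform in $[-1,1]^n$*

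$$\mathbb P\Big(\|x_k-f^{-1}(y)\|\ge\big(c_\varepsilon/\sqrt k\big)^k\Big)\ge\tfrac12.$$

For $\varepsilon\le\delta/2$, Theorem 5 with $x_0=0$ and $r=\sqrt n+1$ bounds the error on this class by $(C/\sqrt k)^k$ with probability at least $3/4$. If $\varepsilon$ is small enough, this holds without the safeguard. So the classical methods are optimal up to the constant in the base, even against methods that use derivatives.

**Proof.** We perturb only the first coordinate of the identity, and treat the other coordinates of $y$ as part of the seed. So we may assume $n=1$. It suffices to prove the bound for a random $f$ that is independent of $y$ and of the seed.

*Step 1: the random function.* Let $K\ge16$ be a large number depending only on $\varepsilon$. Choose a power $m$ of $2$ with $K\sqrt k\le m<2K\sqrt k$, and put $\sigma=1/m$ and $J=2k+6$. With $\Lambda(t)=\max\{1-|t|,0\}$ and independent standard normal variables $\omega_{ji}$, define

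$$G(t)=\sum_{j=1}^J\ \sum_{i\in\mathbb Z,\ |i\sigma^j|<2}\omega_{ji}\,\sigma^{j+1}\Lambda(\sigma^{-j}t-i). \tag{21}$$

We call the $j$th inner sum the layer of mesh $\sigma^j$. The function $G$ vanishes outside $(-2,2)$, and $\mathbb E\,G'(t)^2\le2J\sigma^2\le16/K^2$ for almost every $t$.

We truncate $G$ in the manner of Calderón and Zygmund [19]. Dyadic intervals are the closed intervals obtained from $[-2,2]$ by repeated halving. Call one *steep* if the chord of $G$ over it has slope greater than $\varepsilon$ in absolute value. Call it *marked* if one of its halves is steep. Replace $G$ by its chord on each maximal marked interval, and call the result $g$.

The interval $[-2,2]$ is not steep, and any steep interval has a marked parent. Hence neither the maximal marked intervals nor the remaining dyadic intervals of length $\sigma^J$ are steep. So $g$ is piecewise affine, with $|g'|\le\varepsilon$ and $|g|\le2\varepsilon$. Put $f(t)=t+g(t)$ and $\bar x=f^{-1}(y)$.

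*Step 2: the truncation is local near a typical solution.* Call $z\in[-2,2]$ *good* if

(a) the mean of $|G'|$ over every interval containing $z$ is at most $\varepsilon/4$, and

(b) no dyadic interval $I$ with $d(z,I)\le m^4|I|$ is steep.

By the Hardy-Littlewood maximal theorem, (a) fails on a set of expected measure at most $C/(K\varepsilon)^2$.

Fix $z$. In (b) it is enough to consider $|I|\ge\sigma^J$, which leaves at most $Cm^7$ intervals. For such an $I$, let $I'$ be its dyadic ancestor of length $\min\{4,m^4|I|\}$. Under (a), the slope over $I'$ is at most $\varepsilon/2$ in absolute value.

The difference of the slopes over $I$ and $I'$ is a centered normal variable of variance at most $C\sigma^2$. Indeed, layers of mesh at least $|I'|$ contribute nothing. At most four layers have mesh in $[|I|,|I'|)$, and each contributes at most $C\sigma^2$. A layer of mesh $\sigma^j<|I|$ contributes at most $C\sigma^2(\sigma^j/|I|)^2$. So the probability that (a) holds and (b) fails is at most $Cm^7e^{-c\varepsilon^2m^2}$.

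Given $\omega$, the point $\bar x$ lies in $[-1.2,1.2]$ and has density at most $1$. Hence, for large $K$, it is good with probability at least $3/4$.

Define

$$R(t)=t+G(t)-y,\qquad W(t)=\big[t-\sigma^3|R(t)|,\ t+\sigma^3|R(t)|\big].$$

Suppose $\bar x$ is good. By (b), a marked interval $I$ containing a point $t$ satisfies $|t-\bar x|>(m^4-1)|I|/2$. In particular $\bar x$ lies in no marked interval, so $R(\bar x)=0$. Then (a) gives

$$\tfrac34|t-\bar x|\le|R(t)|\le\tfrac54|t-\bar x|\quad\text{for all }t. \tag{22}$$

Consequently every marked interval containing $t$ lies in the window $W(t)$.

We now define an auxiliary run of the method. A query $t$ is answered as if the truncation used only the marked intervals that contain $t$ and lie in $W(t)$. If $R(t)=0$, the answer is $(y,\{1\})$. Each answer is determined by $y$ and the restriction of $G$ to $W(t)$. When $\bar x$ is good, the two runs agree as long as no query has $R(t)=0$. From now on $x_i$ refers to the auxiliary run, and $R_i=R(x_i)$.

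*Step 3: the uncertainty before each query.* Let $a_i\le b_i$ be the two smallest entries of the list $1,1,|R_0|,\dots,|R_{i-1}|$, and put $\mu_i=\min\{a_i,\sigma b_i\}$. Then $\mu_0=\sigma$. Since $b_{i+1}\ge a_i$,

$$\mu_{i+1}\ge\min\{|R_i|,\sigma\mu_i\}. \tag{23}$$

Let $\mathcal H_i$ be generated by $y$, the seed, and the restrictions of $G$ to $W(x_0),\dots,W(x_{i-1})$. Consider the $\mathcal H_i$-measurable event

$$D_i=\big\{\mu_i\ge\sigma^{J-2},\quad|x_i|\le\tfrac32,\quad|x_i-x_l|\ge\tfrac12|R_l|\text{ for all }l<i\big\}.$$

We claim that on $D_i$ the conditional law of $R_i$ is normal, with standard deviation at least $c\sigma\mu_i$. This is a form of local nondeterminism in the sense of Berman [2].

The observations are finitely many linear functionals of $\omega$, each chosen on the basis of the preceding ones. So the conditional law of $\omega$ is standard normal on the affine subspace they determine. It therefore suffices to find a function $h$ of the form (21), with coefficient vector of norm at most $C$, that vanishes on the previous windows and satisfies $|h(x_i)|\ge c\sigma\mu_i$.

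Let $\ell$ be the largest power of $\sigma$ not exceeding $b_i/100$, so that $\ell>\mu_i/100\ge\sigma^J$. Let $x^*$ be a previous query with smallest $|R|$, and put $d=|x_i-x^*|$; take $d=\infty$ if $i=0$. On $D_i$ we have $d\ge a_i/2$, and $W(x^*)$ has radius at most $2\sigma^3d$. All other windows are at distance at least $b_i/4\ge25\ell$ from $x_i$.

If $d\ge3\ell$, give coefficient $1$ to the two endpoints of a cell of mesh $\ell$ containing $x_i$, and coefficient $0$ to all other nodes. The resulting $h$ is supported within $2\ell$ of $x_i$, so it vanishes on all windows. Also $h(x_i)=\sigma\ell\ge\sigma\mu_i/100$.

If $d<3\ell$, give coefficient $(u-x^*)/\ell$ to each node $u$ of mesh $\ell$ with $|u-x^*|\le4\ell$. This defines a function $L_\ell$ with

$$L_\ell(t)=\sigma(t-x^*)\ \text{ for }|t-x^*|\le3\ell,\qquad L_\ell(t)=0\ \text{ for }|t-x^*|\ge5\ell.$$

Let $\ell'$ be the largest power of $\sigma$ not exceeding $d/5$. Then $\sigma^J\le\sigma d/5<\ell'<\ell$. The function $h=L_\ell-L_{\ell'}$ vanishes within $3\ell'$ of $x^*$, hence on $W(x^*)$. It is supported within $8\ell$ of $x_i$, so it vanishes on the other windows too. Finally $|h(x_i)|=\sigma d\ge\sigma\mu_i/2$. The claim is proved.

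*Step 4: conclusion.* Put $Y_i=\max\{0,\log(\sigma\mu_i/|R_i|)\}$ on $D_i$, and $Y_i=0$ elsewhere. By Step 3, $\mathbb P(Y_i>t)\le Ce^{-t}$, so $\mathbb EY_i\le C_0$ for an absolute constant $C_0$. Thus, with probability at least $1/2$, the point $\bar x$ is good and $\sum_{i=0}^kY_i\le4C_0(k+1)$. We argue on this event, and take $K\ge e^{4C_0}$.

If $\mu_i\ge\sigma^{J-2}$ and $|R_i|<\sigma\mu_i$, then (22) shows that $D_i$ occurs. Hence (23) gives $\mu_{i+1}\ge\sigma\mu_ie^{-Y_i}$ whenever $\mu_i\ge\sigma^{J-2}$. By induction,

$$\mu_i\ge\sigma^{i+1}e^{-4C_0(k+1)}\ge\sigma^{J-2}\qquad\text{for } 0\le i\le k+1.$$

In particular $R_0,\dots,R_k$ are nonzero, so the auxiliary run is the true one. By (22),

$$|x_k-\bar x|\ge\tfrac45\mu_{k+1}\ge\tfrac45\,\sigma^{k+2}e^{-4C_0(k+1)}\ge\big(c_\varepsilon/\sqrt k\big)^k.\qquad\square$$

On the class of Theorem 5, replacing the secant matrix by the exact derivative can destroy the rate for every right-hand side.

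**Proposition 11.** *Let $0<\varepsilon\le1/2$ and let $\gamma_k>0$ tend to zero. There is a Lipschitz function $f:\mathbb R\to\mathbb R$ with $\partial f\equiv[1,1+\varepsilon]$ and the following property. For every $y$ and every $x_0\ne\bar x$, the iteration $f(x_k)+A_ks_k=y$, where $A_k$ is any limit of derivatives of $f$ at points tending to $x_k$, satisfies $|e_{k+1}|\ge\gamma_k|e_k|>0$ for all large $k$.*

**Proof.** For $i\geq1$ put $t_i=\varepsilon2^{-i-2}$, and choose increasing integers $k_i$ with $\gamma_k\le t_i$ for $k\ge k_i$. Choose powers $r_i$ of $2$ with $r_{i+1}\le2^{-i}r_i$ and $4r_i\le t_i^{k_{i+1}}/i$. Let $S_i=r_i(\mathbb Z+[0,2^{-i}))$. Almost every point lies in finitely many $S_i$. Let $S$ be the set of points lying in an odd number of them, and put $f(x)=x+\varepsilon\int_0^x1_S$.

On a cell $r_i[j,j+1)$ the indicators of $S_1,\dots,S_{i-1}$ are constant. Those of $S_i,S_{i+1},\dots$ are independent, with means $2^{-i},2^{-i-1},\dots$. So the proportion $\pi$ of $S$ in the cell satisfies

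$$2^{-i}\le\min\{\pi,1-\pi\}\le2^{1-i}.$$

By the upper bound, $f'\in\{1,1+\varepsilon\}$ wherever it exists, so $A_k\in\{1,1+\varepsilon\}$. By the lower bound, both values occur in every interval, so $\partial f\equiv[1,1+\varepsilon]$.

An interval of length at least $4r_i$ is at least half covered by the cells it contains. Hence its chord slope differs from both $1$ and $1+\varepsilon$ by at least $2t_i$. It follows that $|e_{k+1}|\ge t_i|e_k|$ whenever $|e_k|\ge4r_i$. For $i\ge1/|e_0|$, the choice of $r_i$ and induction give this inequality for all $k\le k_{i+1}$. Since $\gamma_k\le t_i$ for $k\ge k_i$, the assertion follows. □

This function is nowhere semismooth and nowhere strictly differentiable. Yet for $\varepsilon\le\delta/2$, Theorem 5 shows that the secant method started with $B_0=1$ satisfies (4) on it for almost every $y$.

We have not removed the smallness assumption (8) for general Lipschitz functions. Its essential use is in Step 1 of the proof of Theorem 5, where it keeps the iterates from concentrating on small sets as $y$ varies. We do not know whether Corollary 6 remains true when $f$ is Lipschitz continuous and $x_0$ is only a Lebesgue point of $\nabla f$.
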